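\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem}{Problem}
\newtheorem*{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Replanning the duration of a multi-step walk:\\
a sharp threshold for the linear inverted pendulum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the durations in which a linear inverted pendulum can reach a prescribed state through $N$ contact phases. Phase durations range over given intervals, footsteps over convex sets attached to the previous foot, and the center of pressure over convex supports. There is no path constraint on the center of mass. We show that a margin of order $e^{-\omega T/2}$ on the supports, where $\omega$ is the natural frequency, separates an easy problem from a hard one. All feasible durations above $T$ lie in one interval, every point of which is feasible with such a margin. For polygonal data, $4N$ linear programs give this interval and solve the replanning problem globally, up to the margin. The order of the margin is optimal. With a margin $e^{-\kappa\omega T}$, for any $\kappa>1/2$, the feasible durations can form exponentially many intervals, and feasibility is NP-hard. This happens with identical rectangular feet and fixed footholds that are, apart from one longer step, arbitrarily close to a straight periodic walk.
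\end{abstract}

\section{INTRODUCTION}
Self-balancing exoskeletons and humanoid robots often have to change the pace of a walk that is already under way. In gait rehabilitation the patient asks for a pace, and the controller should grant it whenever balance allows. This decision is commonly made on the Linear Inverted Pendulum (LIP) model~\cite{kajita}. A duration is accepted if the Center of Mass (CoM) can be brought to a prescribed state in that time while the Center of Pressure (CoP) stays in the support.

Brunet, P\'etriaux, Di Meglio and Petit~\cite{brunet} treat the remainder of the current step, on a fixed rectangular support. They prove that the feasible durations form at most two intervals on each axis. They observe a single interval in their planar computations, and project the request onto it by bisection. Contact changes are left out. The falls that remain in their simulations mostly follow a slowdown late in the step, when little of the horizon is left. It is therefore natural to let the horizon cover several steps, each with its own duration. Do the feasible durations still form an interval, and can the best one still be computed efficiently?

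Gaps in the set of durations are also known in kinematic trajectory generation~\cite{kroger,ruckig}. In walking, Khadiv et al.~\cite{khadiv} optimize the place and time of the next step by a convex program, and Smaldone et al.~\cite{smaldone} adapt the current step duration to keep a predictive controller feasible. Both rely on conditions on the divergent part of the state. Longer plans with variable timing have been addressed by local nonlinear programming~\cite{wang,xiang}, mixed-integer programming~\cite{xiang26}, sequential convex approximation~\cite{ponton} and, for general piecewise-affine systems, semidefinite relaxation~\cite{yang}. For the multi-step LIP with a prescribed terminal state, we know of neither a polynomial-time method with a global guarantee nor a proof of hardness.

This article gives both, and locates the accuracy at which one takes over from the other. If the walk lasts at least $T$ and the supports may be enlarged by an explicit multiple of $e^{-\omega T/2}$, then one interval of durations is enough, for any number of steps and any convex supports. For polygons, linear programming then finds the durations, the footsteps and the CoP together. With human-sized data and a horizon of four seconds, the margin is below two millimeters. At any faster exponential rate, there can be $2^{\Omega(N)}$ intervals and the problem is NP-hard.

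The proofs build on known ideas. Exponentials of step durations are used as variables in~\cite{khadiv}. Our multi-step version is the change of variables that turns a discounted decision process into a linear program~\cite{puterman}. Treating the two ends of a hyperbolic boundary value problem separately goes back at least to~\cite{wilde}. Forcing binary choices by a concave quadratic is a device from~\cite{sahni}. What we add is a way to join the two ends across an unknown contact schedule, and a way to realize quadratic constraints by small displacements of footholds.

Section~\ref{sec:model} states the problem and Section~\ref{sec:main} the two theorems. They are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:method} gives the algorithm.

\section{Multi-step LIP model and feasibility}\label{sec:model}
\subsection{The LIP model with contact changes}
The horizontal CoM position $c\in\R^2$ and the CoP $u\in\R^2$ satisfy $\ddot c=\omega^2(c-u)$. We take $1/\omega$ as the unit of time, and write $|\cdot|$ for the maximum norm. The divergent and convergent components $\xi=c+\dot c$ and $\zeta=c-\dot c$ obey
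\[
\dot\xi=\xi-u,\qquad \dot\zeta=u-\zeta .
\]

A \emph{walk} has $N$ phases. Phase $k$ has a support $P_k$ and a window of durations $[\tau_k^-,\tau_k^+]\subset(0,\infty)$. Positions are measured from the current stance foot. At the end of phase $k<N$, this origin moves by a step $d_k\in D_k$, so that $\xi$ and $\zeta$ jump by $-d_k$. The sets $P_k,D_k\subset\R^2$ are nonempty, compact and convex. The data also include the initial state $(\xi^0,\zeta^0)$ and the terminal state $(\xi^f,\zeta^f)$, the latter measured from the last foot. Fixed footholds correspond to singletons $D_k$. In that case a double support is one more phase.

\subsection{Plans and feasibility criterion}
A \emph{schedule} is a vector $(T_1,\dots,T_N)$ with $T_k\in[\tau_k^-,\tau_k^+]$. We put $t_k=T_1+\dots+T_k$, $t_0=0$ and $T=t_N$. A \emph{plan} $\pi$ consists of a schedule, steps $d_k\in D_k$, and a measurable CoP with $u(t)\in P_k$ on $(t_{k-1},t_k)$. Integrating $e^{-t}\xi$ and $e^t\zeta$ shows that $\pi$ joins the two given states if and only if
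\begin{align}
\xi^0&=\Xi(\pi)\triangleq\int_0^Te^{-t}u\,dt+\sum_{k=1}^{N-1}e^{-t_k}d_k+e^{-T}\xi^f,\label{eq:xi}\\
\zeta^f&=Z(\pi)\triangleq\int_0^Te^{t-T}u\,dt-\sum_{k=1}^{N-1}e^{t_k-T}d_k+e^{-T}\zeta^0.\label{eq:zeta}
\end{align}

\begin{defn}
A plan is \emph{forward} if it satisfies~\eqref{eq:xi}, \emph{backward} if it satisfies~\eqref{eq:zeta}, and \emph{feasible} if it satisfies both. An \emph{$\eps$-feasible} plan is a feasible plan for the supports $P_k+[-\eps,\eps]^2$. A schedule is feasible, or $\eps$-feasible, if it belongs to such a plan. The sets of total durations of these schedules are denoted $\mT$ and $\mT_\eps$.
\end{defn}

The margin $\eps$ concerns the CoP only. Windows, step sets and end states are always respected exactly.

\subsection{Problem statement}
\begin{problem}[Replanning with margin $\eps$]
Given a walk, a request $T^t$ and a minimal horizon $2L>0$, return an $\eps$-feasible plan whose duration $T$ satisfies
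\[
|T-T^t|\le|T'-T^t|\qquad\text{for all }T'\in\mT\cap[2L,\infty),
\]
or report correctly that $\mT\cap[2L,\infty)$ is empty.
\end{problem}

The minimal horizon excludes nothing when $2L\le\sum_k\tau_k^-$. In an application, one would pose the problem for supports shrunk by $\eps$. The returned plan is then feasible for the true supports, and is at least as close to the request as any plan of duration at least $2L$ that keeps this safety margin.

\section{Structure of the feasible set and main results}\label{sec:main}
\subsection{Definitions}
Let $r$ bound $|\xi^f|$, $|\zeta^0|$ and the points of all $P_k$. Let $\bar d$ bound the points of all $D_k$, and let $0<\tau\le\tau_k^-$ for $1<k<N$. Put
\begin{equation}\label{eq:eps}
R\triangleq r+\frac{\bar d}{1-e^{-\tau}},\qquad
\eps_L\triangleq\frac{2R\,e^{-L}}{(1-e^{-L})^2}.
\end{equation}
Neither formula involves $N$.

The data are \emph{rational} if the $P_k$ and $D_k$ are rational polygons (possibly segments or points), the end states are rational, and each input time $t$ is given through a rational number $e^{-t}$. Output times are encoded in the same way.

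The negative results concern a narrow class of walks. Fix any positive rationals $A,B,\ell,w,\delta$, and any $0<\tau<\bar\tau$ with $e^{-\tau},e^{-\bar\tau}$ rational. A walk is \emph{regular} if its data are rational, $N$ is even, and:
\begin{itemize}
\item every support is $[-A,A]\times[-B,B]$ and every window is $[\tau,\bar\tau]$;
\item the footholds are fixed, and the steps are within $\delta$ of $(\ell,\pm w)$ with alternating signs, except that $\ell$ is replaced by $\ell+2A$ for the middle step;
\item the end states have norm at most $\max(A,B)+2\max(\ell,w)/(1-e^{-\tau})$.
\end{itemize}
One value of $R$ serves for all regular walks.

\subsection{Preliminary results}
Each boundary equation, taken alone, defines a convex problem.

\begin{lemma}\label{lem:convex}
In the variables $z_k=e^{-t_k}$, $U_k=\int_{t_{k-1}}^{t_k}e^{-t}u\,dt$ and $\Delta_k=z_kd_k$, the forward plans fill the compact convex set defined by $z_0=1$ and
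\begin{equation}\label{eq:lp}
\begin{gathered}
e^{-\tau_k^+}z_{k-1}\le z_k\le e^{-\tau_k^-}z_{k-1},\qquad
U_k\in(z_{k-1}-z_k)P_k,\qquad \Delta_k\in z_kD_k,\\
\textstyle\sum_kU_k+\sum_k\Delta_k+z_N\xi^f=\xi^0 .
\end{gathered}
\end{equation}
This set is a polytope if the $P_k$ and $D_k$ are polygons. The same holds for backward plans after reversing time.
\end{lemma}
\begin{proof}
A weighted mean of $u$ over phase $k$ lies in $P_k$, so a forward plan satisfies~\eqref{eq:lp}. Conversely, a solution gives the forward plan $t_k=-\log z_k$, $d_k=\Delta_k/z_k$, with $u=U_k/(z_{k-1}-z_k)$ in phase $k$. The two inclusions describe cones over convex sets, and the other constraints are linear. Reversing time exchanges $\xi$ and $\zeta$ and changes the sign of the steps, which exchanges~\eqref{eq:xi} and~\eqref{eq:zeta}.
\end{proof}

With both equations, no exact bound on the number of intervals holds for general convex supports, even in one phase.

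\begin{proposition}\label{prop:any}
Let $T_0\ge3$ and let $\mathcal C\subset[T_0,2T_0]$ be closed and nonempty. There is a walk with $N=1$ and window $[T_0,2T_0]$ such that $\mT=\mathcal C$.
\end{proposition}
\begin{proof}
Take $\xi^0=-\zeta^f=(1,0)$, $\zeta^0=-\xi^f=(0,1)$ and a support $P=-P$. If $u$ is feasible, then so is $-u(T-\cdot)$, and so is their mean. For a CoP that is odd about $T/2$, both equations read $(1,e^{-T})=\int_0^{T/2}(e^{-t}-e^{t-T})u\,dt$. With $h=e^{-T/2}$, a duration $T$ in the window is thus feasible exactly when $\gamma(h)\triangleq(1,h^2)/(1-h)^2$ lies in $P$.

Let $P$ be the convex hull of the points $\pm\gamma(e^{-T/2})$, $T\in\mathcal C$. Then $\mathcal C\subset\mT$. The linear form $\phi_h(x,y)=(1-h)(x-y/h)$ satisfies
\[
\phi_h(\gamma(g))=1-\frac{(h-g)^2}{h(1-g)^2}.
\]
For $g,h\in[e^{-T_0},e^{-T_0/2}]$ we have $(h-g)^2\le h$ and $(1-g)^2>1/2$. Hence $|\phi_h(\gamma(g))|<1$ when $g\ne h$. If $T\notin\mathcal C$, then $\phi_h<1$ on $P$, whereas $\phi_h(\gamma(h))=1$.
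\end{proof}

\subsection{Main results}
\begin{theorem}[One interval, up to the margin]\label{thm:easy}
For every walk and every $L>0$ there is a compact set $\mS$ of $\eps_L$-feasible schedules, empty or path-connected, that contains all feasible schedules with $T\ge2L$. In particular, its total durations form a compact interval $\mI_L$, possibly empty, with
\[
\mT\cap[2L,\infty)\ \subset\ \mI_L\ \subset\ \mT_{\eps_L}.
\]
If the $P_k$ and $D_k$ are polygons, then $\mI_L$ and a solution of the replanning problem with margin $\eps_L$ are obtained from $4N$ linear programs in fewer than $5N$ variables. For rational data this takes polynomial time.
\end{theorem}

\begin{theorem}[Sharpness of the margin]\label{thm:hard}
Fix the parameters that define regular walks.
\begin{enumerate}
\item[i)] There is a constant $C$ such that, for all even $n\ge2$ and all even $N\ge Cn$, some regular walk with $N$ phases has the following property. With $\eps=2^{-Cn}e^{-N\tau/2}$, every set that contains $\mT$ and is contained in $\mT_\eps$ has at least $2^n$ connected components.
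\item[ii)] Fix $\kappa>1/2$ and let $\eps=e^{-\kappa N\tau}$. It is NP-hard to distinguish regular walks with $\mT\ne\emptyset$ from regular walks with $\mT_\eps=\emptyset$. Hence replanning with margin $\eps$ and $2L=N\tau$ is NP-hard.
\end{enumerate}
The walks used in both parts satisfy $\mT_\eps\subset[N\tau,N\tau+1]$.
\end{theorem}

For regular walks, Theorem~\ref{thm:easy} with $2L=N\tau$ needs a margin of order $e^{-N\tau/2}$. Part~i) with $n=2$ shows that this is optimal up to a constant factor. Taking $n$ to be a small multiple of $N$ gives $2^{\Omega(N)}$ components at the margin $e^{-\kappa N\tau}$, for each $\kappa>1/2$. Part~ii) reduces from \textsc{Subset Sum} and uses data with many digits. We do not claim strong NP-hardness.

\section{Proof of Theorem~\ref{thm:easy}}\label{sec:proof1}
We join the beginning of a forward plan to the end of a backward plan. The resulting plans are shown to be almost feasible, and their schedules to form a connected set. The computational claims are proved in Section~\ref{sec:method}.

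\subsection{Splices}
For $1\le j\le N$, let $\mF_j$ be the set of forward plans with $t_j\ge L$, and $\mB_j$ the set of backward plans with $T-t_{j-1}\ge L$. Take $\pi^+\in\mF_j$ and $\pi^-\in\mB_j$. Let $x$ be the time that $\pi^+$ spends before phase $j$, and $y$ the time that $\pi^-$ spends after phase $j$. Suppose that $T_j\in[\tau_j^-,\tau_j^+]$ satisfies
\begin{equation}\label{eq:room}
T_j\ge(L-x)_++(L-y)_+ .
\end{equation}
A \emph{$j$-splice} is built from these as follows. The phases before $j$ and the steps $d_1,\dots,d_{j-1}$ come from $\pi^+$. The phases after $j$ and the remaining steps come from $\pi^-$. Phase $j$ lasts $T_j$. Its CoP copies phase $j$ of $\pi^+$ during the first $(L-x)_+$ time units, copies phase $j$ of $\pi^-$ during the last $(L-y)_+$ time units, and is any point of $P_j$ in between. The copied pieces exist by the definition of $\mF_j$ and $\mB_j$, and they fit by~\eqref{eq:room}.

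A splice lasts at least $2L$. It agrees with $\pi^+$ during its first $L$ time units and with $\pi^-$ during its last $L$ time units. Let $\mS_j$ be the set of schedules of $j$-splices, and $\mS=\bigcup_j\mS_j$.

\begin{lemma}\label{lem:sandwich}
Every feasible schedule with $T\ge2L$ is in $\mS$, and every schedule in $\mS$ is $\eps_L$-feasible.
\end{lemma}
\begin{proof}
Given a feasible plan with $T\ge2L$, choose $j$ with $t_{j-1}\le T/2\le t_j$, and use this plan as both $\pi^+$ and $\pi^-$. Then $T_j=(T/2-x)+(T/2-y)$, where both terms are nonnegative, so~\eqref{eq:room} holds.

Now let $\pi$ be a splice. In any plan with $T\ge L$, the terms of~\eqref{eq:xi} attached to times $t\ge L$ have total norm at most $Re^{-L}$. Indeed, the CoP and $\xi^f$ carry the total weight $e^{-L}$, and the steps carry at most $e^{-L}/(1-e^{-\tau})$. The other terms are the same for $\pi$ and $\pi^+$. Hence $|\Xi(\pi)-\xi^0|\le2Re^{-L}$. By time reversal, $|Z(\pi)-\zeta^f|\le2Re^{-L}$.

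Add a constant $v_1$ to the CoP on $[0,L]$ and a constant $v_2$ on $[T-L,T]$. With $h=e^{L-T}\le e^{-L}$, both boundary equations hold if
\begin{equation}\label{eq:correct}
(1-e^{-L})(v_1+hv_2)=\xi^0-\Xi(\pi),\qquad
(1-e^{-L})(hv_1+v_2)=\zeta^f-Z(\pi).
\end{equation}
The solution satisfies $|v_i|\le2Re^{-L}/\big((1-e^{-L})(1-h)\big)\le\eps_L$.
\end{proof}

\subsection{Connectedness}
\begin{lemma}\label{lem:connected}
The set $\mS$ is compact, and is empty or path-connected.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:convex}, $\mF_j$ is represented by a compact convex set, since $t_j\ge L$ reads $z_j\le e^{-L}$. So is $\mB_j$. Condition~\eqref{eq:room} is closed, so $\mS_j$ is compact.

Suppose $\mS_j\neq\emptyset$. Fix a point of $\mF_j$ that maximizes $x$ and a point of $\mB_j$ that maximizes $y$. Starting from any $j$-splice, move $\pi^+$ and $\pi^-$ along segments to these two points, and increase $T_j$ to $\tau_j^+$. The functions $e^{-x}$ and $e^{-y}$ are affine on the segments, so $x$ and $y$ do not decrease and~\eqref{eq:room} is preserved. Thus all points of $\mS_j$ are joined within $\mS_j$ to the same schedule.

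Suppose next that $\mS_j$ and $\mS_{j'}$ are nonempty, with $j<j'$. Take $\pi^+\in\mF_j$, $\pi^-\in\mB_{j'}$ and $j\le k<j'$. The first $k$ phases of $\pi^+$ last at least $L$, and so do the last $N-k$ phases of $\pi^-$. Concatenate these two lists of durations. The result is the schedule of a $k$-splice, with $y\ge L$ and $x+T_k\ge L$. It is also the schedule of a $(k+1)$-splice, with $x\ge L$ and $T_{k+1}+y\ge L$. Therefore $\mS_k\cap\mS_{k+1}\ne\emptyset$ for all such $k$, which joins $\mS_j$ to $\mS_{j'}$.
\end{proof}

Lemmas~\ref{lem:sandwich} and~\ref{lem:connected} give the structural part of Theorem~\ref{thm:easy}.

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:proof2}
We place the end states so that the walk must be run almost as fast as possible. A linear combination of~\eqref{eq:xi} and~\eqref{eq:zeta} then acts as a budget, and every delay has a cost. For the periodic gait, the cost of a delay vanishes in every second phase. Small displacements of the footholds let us prescribe the cost in those phases, and we use this freedom to encode a quadratic constraint.

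\subsection{Footholds close to the periodic gait}\label{sec:steps}
Put $\rho=e^{-\tau}$, $p=(1,1)$ and $q=(1,-1)$. Coordinates are marked by superscripts $x,y$. Rescaling the two axes by rational factors preserves the model and changes $\delta$ and $\eps$ by at most constant factors. We may therefore assume $\ell=1-\rho$ and $w=1+\rho$. Decreasing $\delta$, we also assume $\delta\le(1-\rho)/8$.

Let $n\ge2$ be even and $M=2n+1$. Call the indices $k=2j-1$, $0\le j\le M$, \emph{free}, and all other $k\in\mathbb Z$ \emph{stiff}. For stiff $k$ set
\[
(\alpha_k,\beta_k)=\begin{cases}2\,(\rho^k,\rho^{1-k}),&k\text{ even},\\ \delta\,(\rho^k,\rho^{1-k}),&k\text{ odd}.\end{cases}
\]
For free $k$, the numbers $\alpha_k,\beta_k$ will be chosen with $|\alpha_k|\le\delta\rho^k$ and $|\beta_k|\le\delta\rho^{1-k}$. Define vectors $\hat d_k,a_k,b_k$ by
\[
p\cdot\hat d_k=\rho^{-k}(\alpha_k-\alpha_{k+1}),\quad
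q\cdot\hat d_k=\rho^{k}(\beta_{k+1}-\beta_k),\quad
a_k=\sum_{i\ge k}\rho^i\hat d_i,\quad
b_k=\sum_{i<k}\rho^{-i}\hat d_i .
\]
If $\alpha_k$ and $\beta_k$ vanished for all odd $k$, then $\hat d_k$ would be the nominal step $(\ell,(-1)^kw)$. It follows that $\hat d_k$ is within $\delta$ of that step. Telescoping and summing geometric series give
\begin{equation}\label{eq:ab}
p\cdot a_k=\alpha_k,\quad q\cdot b_k=\beta_k,\quad
\big|\rho^{-k}a_k-(1,(-1)^k)\big|\le\tfrac18,\quad
\big|\rho^{k-1}b_k-(1,(-1)^{k-1})\big|\le\tfrac18 .
\end{equation}

Let $f_j$ and $g_j$ be the values of $a_{2j-1}^x$ and $b_{2j-1}^x$ when all free $\alpha_k,\beta_k$ are zero. They are positive by~\eqref{eq:ab}. In that case $\hat d_k$ is nominal for $-2\le k\le2M-1$, so
\[
f_j=\rho^{2j-1}+\text{const},\qquad g_j=\rho^{2-2j}+\text{const}\qquad(0\le j\le M).
\]
Thus $f_j$ decreases and $g_j$ increases. We can write $(f_j,g_j)=\chi_j(f_0,g_0)+\chi'_j(f_M,g_M)$, where
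\[
\chi_j=\frac{f_jg_M-f_Mg_j}{f_0g_M-f_Mg_0},\qquad
\chi'_j=\frac{f_0g_j-f_jg_0}{f_0g_M-f_Mg_0}.
\]
The sequence $\chi_j$ decreases strictly from $1$ to $0$, and $\chi_j'$ increases strictly from $0$ to $1$. Put $\psi_j=\chi_j+\chi'_j$. The positive number $\rho f_j+\rho^{2M-2}g_j=\rho^{2j}+\rho^{2(M-j)}+\text{const}$ takes the same value at $j=0$ and $j=M$, so it equals $\psi_j$ times this value. Hence
\[
\psi_j-\psi_{j+1}=\frac{(1-\rho^2)(\rho^{2j}-\rho^{2(2n-j)})}{\rho f_0+\rho^{2M-2}g_0},
\]
which is nonzero for odd $j$ because $n$ is even. These formulas give a constant $C_0$, depending only on $\rho$, such that
\begin{equation}\label{eq:gaps}
\chi_{2i-1}-\chi_{2i}\quad\text{and}\quad|\psi_{2i-1}-\psi_{2i}|\quad\text{lie in }[2^{-C_0n},1]\qquad(1\le i\le n).
\end{equation}

\subsection{The walk attached to a quadratic constraint}
For $\lambda=(\lambda_0,\dots,\lambda_M)\ge0$ put $\sigma_{-1}=-\lambda_0$, $\sigma_0=0$, $\sigma_j=\lambda_1+\dots+\lambda_j$, and $\Sigma(\lambda)=\sum_j\lambda_j$. Given a rational $S>0$, consider the equations
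\begin{equation}\label{eq:lin}
\lambda_0+\sum_{0<j<M}\chi_j\lambda_j=S,\qquad
\lambda_M+\sum_{0<j<M}\chi'_j\lambda_j=S.
\end{equation}
They are equivalent to $\sum_jf_j\lambda_j=F$ and $\sum_jg_j\lambda_j=G$, where $F=S(f_0+f_M)$ and $G=S(g_0+g_M)$.

Let $Q(\lambda)=\sum_{j\ne0}q_j(\sigma_j)$, where $q_{-1},q_1,\dots,q_M$ are rational polynomials of degree at most two. Define $\mu_j,\nu_j$ by $\mu_0+\nu_0s=-q_{-1}'(s)$ and $\mu_j+\nu_js=\sum_{i\ge j}q_i'(s)$ for $j\ge1$. Then
\begin{equation}\label{eq:Q}
Q(\lambda)=Q(0)+\sum_{j=0}^M\int_{\sigma_{j-1}}^{\sigma_j}(\mu_j+\nu_js)\,ds .
\end{equation}

Let $\Lambda$ be the least integer that bounds $2^n$, $S$, $|Q(0)|$ and all $|\mu_j|,|\nu_j|$. Until the end of Section~\ref{sec:sim}, $O(y)$ denotes a quantity bounded by $\Lambda^{C_1}y$, where $C_1$ depends only on the fixed parameters of regular walks. In particular $C_1$ does not depend on $N$, and $\rho^{-M}$ and $e^{M\bar\tau}$ are $O(1)$. We take $\theta=\Lambda^{-C_2}$, where the integer constant $C_2$ is large enough for the finitely many estimates below.

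For free $k=2j-1$, choose $\alpha_k=(\theta^2\mu_j-\theta\nu_j)/2$ and $\beta_k=(\theta^2\mu_j+\theta\nu_j)/2$. These obey the bounds required in Section~\ref{sec:steps}, and
\begin{equation}\label{eq:free}
\alpha_ke^{-s}+\beta_ke^s=\theta^2\mu_j\cosh s+\theta\nu_j\sinh s,\qquad
a_k^x=f_j+O(\theta),\qquad b_k^x=g_j+O(\theta).
\end{equation}

Let $N=2K$ with $K\ge2M$, and number the phases $k=1-K,\dots,K$. Step $d_k$ follows phase $k$. Put $u^-=(A,B)$, $u^+=(-A,B)$ and $\eta=(-\theta^3Q(0)/2,\,0)$. The walk is defined by
\[
\begin{aligned}
d_0&=\hat d_0+u^--u^++\eta, & d_k&=\hat d_k\quad(k\ne0),\\
\xi^0&=u^-+\rho^K(a_{1-K}-\theta Fq), & \xi^f&=u^++\rho^{-K}a_K,\\
\zeta^0&=u^--\rho^{-K}b_{1-K}, & \zeta^f&=u^+-\rho^K(b_K-\theta Gp).
\end{aligned}
\]
It is regular. Indeed, $d_0$ is within $O(\theta)$ of $(\ell+2A,w)$, and by~\eqref{eq:ab} the end states are within $2$ of a corner of the foot. The data are rational, because the even and odd terms of the series defining $a_k$ and $b_k$ are eventually geometric.

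Given a plan, put the origin of time at the middle step and write $t_k=k\tau+s_k$ for $-K\le k\le K$. The delays $s_k$ are nondecreasing, $s_0=0$, and $T=N\tau+s_K-s_{-K}$. Set
\[
X_k=\int_{s_{k-1}}^{s_k}e^{-s}ds\ge0,\qquad Y_k=\int_{s_{k-1}}^{s_k}e^{s}ds\ge0 .
\]
Let $u^*=u^-$ for $t<0$ and $u^*=u^+$ for $t>0$, and put $v=u-u^*$. After integrating $u^*$, equations~\eqref{eq:xi} and~\eqref{eq:zeta} read
\begin{align*}
e^{-t_{-K}}(\xi^0-u^-)-e^{-t_K}(\xi^f-u^+)&=\textstyle\int e^{-t}v\,dt+\eta+\sum_{|k|<K}e^{-s_k}(a_k-a_{k+1}),\\
e^{t_K}(\zeta^f-u^+)-e^{t_{-K}}(\zeta^0-u^-)&=\textstyle\int e^{t}v\,dt-\eta-\sum_{|k|<K}e^{s_k}(b_{k+1}-b_k).
\end{align*}
Inserting the end states and summing by parts turns them into
\begin{align}
\textstyle\sum_ka_kX_k&=\theta Fe^{-s_{-K}}q+\eta+\textstyle\int e^{-t}v\,dt,\label{eq:A}\\
\textstyle\sum_kb_kY_k&=\theta Ge^{s_K}p+\eta-\textstyle\int e^{t}v\,dt.\label{eq:B}
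\end{align}
Multiply~\eqref{eq:A} by $p$ and~\eqref{eq:B} by $q$, and add. Since $p\cdot q=0$, we obtain the budget identity
\begin{equation}\label{eq:budget}
E+\sum_{j=0}^M\int_{s_{2j-2}}^{s_{2j-1}}(\theta^2\mu_j\cosh s+\theta\nu_j\sinh s)\,ds=-\theta^3Q(0),
\end{equation}
where
\[
E\triangleq\sum_{k\text{ stiff}}(\alpha_kX_k+\beta_kY_k)+2\int v^x\sinh t\,dt-2\int v^y\cosh t\,dt .
\]
When $u^*+v$ lies in the foot, $v^x$ has the sign of $t$ and $v^y\le0$. Every term of $E$ is then nonnegative.

\subsection{Feasible durations of this walk}\label{sec:sim}
\begin{lemma}\label{lem:sound}
Let $\eps=\theta^4\rho^K$ and $T\in\mT_\eps$. Then $T\le N\tau+1$. Moreover, there is $\lambda\ge0$ such that $Q(\lambda)\le1$, both equations~\eqref{eq:lin} hold within $1/100$, and $|T-N\tau-\theta\Sigma(\lambda)|\le\theta/100$.
\end{lemma}
\begin{proof}
Write the CoP as $u^*+v+v'$, with $u^*+v$ in the foot and $|v'|\le\eps$, and define $E$ using $v$. The part $v'$ adds an error of norm at most $\theta^4e^{-s_{-K}}$ to~\eqref{eq:A} and at most $\theta^4e^{s_K}$ to~\eqref{eq:B}.

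\emph{1) Preliminary bounds.} Let $\varsigma=s_{2M-1}-s_{-2}$. The windows give $\varsigma\le(2M+1)\bar\tau$, so $e^{\pm s}=O(1)$ on $[s_{-2},s_{2M-1}]$. For stiff $k\le0$ we have $s_k-s_{k-1}\le X_k\le\alpha_kX_k/\delta$. For stiff $k\ge1$ we have $s_k-s_{k-1}\le Y_k\le\beta_kY_k/\delta$. Together with~\eqref{eq:ab}, this gives
\begin{equation}\label{eq:stiff}
\sum_{k\text{ stiff}}\big(s_k-s_{k-1}+a_k^xX_k+b_k^xY_k\big)=O(E).
\end{equation}
It also shows that $e^{-s_{-K}}=1+\sum_{k\le0}X_k$ and $e^{s_K}=1+\sum_{k\ge1}Y_k$ are both $1+O(E+\varsigma)$. Hence~\eqref{eq:budget} holds with an error $O(\theta^4(1+E))$. The sum over $j$ in~\eqref{eq:budget} is $O(\theta^2\varsigma+\theta\varsigma^2)$. Absorbing the term $O(\theta^4E)$, we get
\begin{equation}\label{eq:E}
E=O\big(\theta(\theta+\varsigma)^2\big),
\end{equation}
and in particular $E\le1$.

For $0<h\le1$ and $|t|\ge h$ we have $e^{|t|}\le(3/h)|\sinh t|$. As $|v^x|\le2A$, it follows that $\int e^{|t|}|v^x|\,dt=O(h+E/h)$. Taking $h=\sqrt E$, or $h\to0$ if $E=0$, yields
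\begin{equation}\label{eq:cop}
\int e^{|t|}|v^x|\,dt=O(\sqrt E).
\end{equation}

\emph{2) The delays are small.} Consider the first coordinate of~\eqref{eq:A}. By~\eqref{eq:ab}, all terms on the left are nonnegative, and $\varsigma$ is at most $O(1)$ times the sum of those with $-1\le k\le2M-1$. By~\eqref{eq:E} and~\eqref{eq:cop},
\[
\varsigma=O(\theta+\sqrt E)=O(\theta+\sqrt\theta\,\varsigma).
\]
Therefore $\varsigma=O(\theta)$ and $E=O(\theta^3)$.

\emph{3) Rescaling.} Put $\lambda_j=(s_{2j-1}-s_{2j-2})/\theta$, which is nonnegative and $O(1)$. By~\eqref{eq:stiff}, the numbers $s_{2j-2}$, $s_{2j-1}$ and $T-N\tau$ equal $\theta\sigma_{j-1}$, $\theta\sigma_j$ and $\theta\Sigma(\lambda)$, respectively, up to $O(\theta^3)$. Divide the first coordinates of~\eqref{eq:A} and~\eqref{eq:B} by $\theta$, and use~\eqref{eq:free}, \eqref{eq:stiff} and~\eqref{eq:cop}. This gives
\[
\textstyle\sum_jf_j\lambda_j=F+O(\sqrt\theta),\qquad\sum_jg_j\lambda_j=G+O(\sqrt\theta),
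\]
so~\eqref{eq:lin} holds within $O(\sqrt\theta)$. Dividing~\eqref{eq:budget} by $\theta^3$ and using~\eqref{eq:Q} gives $Q(\lambda)+E/\theta^3=O(\theta)$. Since $E\ge0$, all claims follow.
\end{proof}

The converse produces plans that are exactly feasible.

\begin{lemma}\label{lem:complete}
Suppose that $\lambda\ge0$ satisfies~\eqref{eq:lin}, that $\lambda_0,\lambda_M\ge1$, and that $Q(\lambda)\le-1$. Then $\mT$ contains a point within $\theta/100$ of $N\tau+\theta\Sigma(\lambda)$.
\end{lemma}
\begin{proof}
From $\sum_jf_j\lambda_j=F$ we have $\lambda=O(1)$. Put
\[
\bar x_3=-\frac1{4A}\sum_j\nu_j\lambda_j,\qquad
\bar x_4=-\frac{Q(\lambda)}{2\sinh\tau}\ge\frac1{2\sinh\tau}.
\]
Let $(x_1,\dots,x_4)$ range over the box $|x_1|,|x_2|\le\sqrt\theta$, $|x_3-\bar x_3|\le1$, $0\le x_4\le2\bar x_4$. Obtain $\lambda'$ from $\lambda$ by adding $x_1$ to $\lambda_0$ and $x_2$ to $\lambda_M$. Give each stiff phase the duration $\tau$, and the free phase $2j-1$ the duration $\tau+\theta\lambda'_j$. Let $u^x$ switch from $A$ to $-A$ at time $\theta^2x_3$. Let $u^y=B-\theta^3x_4$ on $[0,\tau]$ and $u^y=B$ elsewhere. This is a plan for every point of the box, and
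\[
\int e^{\pm t}v^x\,dt=2A\theta^2x_3+O(\theta^4),\qquad
E=4A\big(\cosh(\theta^2x_3)-1\big)+2\theta^3x_4\sinh\tau .
\]

Equations~\eqref{eq:A} and~\eqref{eq:B} are equivalent to four scalar equations: their first coordinates, the product of~\eqref{eq:A} with $p$, and~\eqref{eq:budget}. After division by $\theta$, $\theta$, $\theta^2$ and $\theta^3$, these read
\[
\begin{aligned}
f_0x_1+f_Mx_2&=O(\theta), &\qquad g_0x_1+g_Mx_2&=O(\theta),\\
2Ax_3+\tfrac12\textstyle\sum_j\nu_j\lambda'_j&=O(\theta), & 2x_4\sinh\tau+Q(\lambda')&=O(\theta).
\end{aligned}
\]
The remainders are continuous functions on the box, with uniform bounds. Since $\lambda'=\lambda+O(\sqrt\theta)$, the system can be rewritten as
\[
x_1=O(\theta),\quad x_2=O(\theta),\quad x_3=\bar x_3+O(\sqrt\theta),\quad x_4=\bar x_4+O(\sqrt\theta).
\]
The right-hand sides map the box continuously into itself. Brouwer's theorem gives a solution, which is a feasible plan of duration $N\tau+\theta(\Sigma(\lambda)+x_1+x_2)$.
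\end{proof}

\subsection{Encoding subsets}
Let $h_1,\dots,h_n\ge1$ be rational. Put $H_0=0$, $H_i=h_1+\dots+h_i$, $S=H_n+2$, $\Gamma=1000\,n^2S^2$, and
\[
Q_0(\lambda)=-1+\Gamma\sum_{i=1}^n(\sigma_{2i-1}-H_{i-1})(H_i-\sigma_{2i-1})+\Gamma^3\sum_{i=1}^n(\sigma_{2i}-H_i)^2 .
\]
For $I\subset\{1,\dots,n\}$, let $(\lambda^I_{2i-1},\lambda^I_{2i})$ be $(0,h_i)$ if $i\in I$ and $(h_i,0)$ otherwise. Define $\lambda^I_0$ and $\lambda^I_M$ by~\eqref{eq:lin}. Then $\lambda^I_0,\lambda^I_M\ge2$ and $Q_0(\lambda^I)=-1$. Moreover,
\begin{equation}\label{eq:read}
\lambda_0^I=\lambda_0^\emptyset+\sum_{i\in I}h_i(\chi_{2i-1}-\chi_{2i}),\qquad
\Sigma(\lambda^I)=\Sigma(\lambda^\emptyset)+\sum_{i\in I}h_i(\psi_{2i-1}-\psi_{2i}).
\end{equation}

\begin{lemma}\label{lem:bits}
For all $\lambda\ge0$ we have $Q_0(\lambda)\ge-2$. If in addition $Q_0(\lambda)\le1$ and~\eqref{eq:lin} holds within $1/100$, then $\sum_j|\lambda_j-\lambda_j^I|\le1/20$ for some $I$.
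\end{lemma}
\begin{proof}
Let $y_0=\max_i|\sigma_{2i}-H_i|$. For $i\ge1$, let $y_i$ be the distance from $\sigma_{2i-1}$ to $\{H_{i-1},H_i\}$. If $\sigma_{2i-1}\in[H_{i-1},H_i]$, the $i$-th product in $Q_0$ is at least $y_i/2$. Otherwise it equals $-y_i(y_i+h_i)$, and $y_i\le y_0$ because $\sigma_{2i-2}\le\sigma_{2i-1}\le\sigma_{2i}$. In both cases it is at least $y_i/2-y_0(y_0+S)$. We have $n\Gamma y_0^2\le\Gamma^3y_0^2/4$ and $n\Gamma Sy_0\le\Gamma^3y_0^2/4+n^2S^2/\Gamma$. Hence
\[
Q_0(\lambda)\ge-2+\frac\Gamma2\sum_{i=1}^ny_i+\frac{\Gamma^3}2y_0^2 .
\]
If $Q_0(\lambda)\le1$, then $y_0,\dots,y_n\le6/\Gamma$. Rounding each $\sigma_{2i-1}$ to the nearer of $H_{i-1}$ and $H_i$ defines a set $I$ with $\sum_{0<j<M}|\lambda_j-\lambda^I_j|\le24n/\Gamma\le1/100$. By~\eqref{eq:lin}, the indices $0$ and $M$ each contribute at most $2/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}, part i)]
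Take $h_i=2^i/|\psi_{2i-1}-\psi_{2i}|$ and $Q=Q_0$. By~\eqref{eq:gaps}, $h_i\ge1$, and $\log(1/\theta)$ is at most a constant times $n$. By~\eqref{eq:read}, the $2^n$ numbers $T_I=N\tau+\theta\Sigma(\lambda^I)$ are at least $2\theta$ apart. Lemma~\ref{lem:complete} puts a point of $\mT$ within $\theta/10$ of each $T_I$. For $\eps\le\theta^4e^{-N\tau/2}$, Lemmas~\ref{lem:sound} and~\ref{lem:bits} put every point of $\mT_\eps$ within $\theta/10$ of some $T_I$. Any set between $\mT$ and $\mT_\eps$ thus has at least $2^n$ components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}, part ii)]
Given positive integers $m_1,\dots,m_n,m$ in binary, it is NP-complete to decide whether $\sum_{i\in I}m_i=m$ for some $I$~\cite{karp}. Appending the item $m+1$ if needed, we assume that $n$ is even. Take
\[
h_i=\frac{m_i}{\chi_{2i-1}-\chi_{2i}},\qquad
Q(\lambda)=Q_0(\lambda)+12(\lambda_0-\lambda_0^\emptyset-m)^2 .
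\]
This $Q$ has the required form, since $\lambda_0=-\sigma_{-1}$. Choose $K\ge2M$ so large that the margin $e^{-2\kappa K\tau}$, after the rescaling of the axes, is at most $\theta^4\rho^K$. As $\kappa>1/2$, a constant multiple of $\log\Lambda$ suffices. By~\eqref{eq:gaps}, $\log\Lambda$ is polynomial in the input size. The formulas above therefore produce the walk in polynomial time.

If $I$ has sum $m$, then $Q(\lambda^I)=-1$ by~\eqref{eq:read}, and $\mT\ne\emptyset$ by Lemma~\ref{lem:complete}. Conversely, suppose that $\mT_\eps\ne\emptyset$, and take $\lambda$ from Lemma~\ref{lem:sound}. Since $Q\le1$ and $Q_0\ge-2$, we have $|\lambda_0-\lambda_0^\emptyset-m|\le1/2$. Since $Q_0\le Q\le1$, Lemma~\ref{lem:bits} gives $I$ with $|\lambda_0-\lambda_0^I|\le1/20$. By~\eqref{eq:read}, the integers $\sum_{i\in I}m_i$ and $m$ differ by less than $1$, so they are equal.
\end{proof}

In both parts, the inclusion $\mT_\eps\subset[N\tau,N\tau+1]$ follows from the windows and Lemma~\ref{lem:sound}.

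\section{Numerical method}\label{sec:method}
We now prove the computational claims of Theorem~\ref{thm:easy}. The sets $P_k$ and $D_k$ are polygons.

\subsection{Resolution by linear programs}
\begin{enumerate}
\item For each $j$, minimize and maximize $z_{j-1}=e^{-x}$ subject to~\eqref{eq:lp} and $z_j\le e^{-L}$. Do the same for $e^{-y}$ over the backward plans. These $4N$ linear programs give the intervals swept by $x$ on $\mF_j$ and by $y$ on $\mB_j$.
\item For each $j$, let $x$, $T_j$ and $y$ range over their intervals, subject to
\[
x+T_j\ge L,\qquad T_j+y\ge L,\qquad x+T_j+y\ge2L .
\]
These inequalities are equivalent to~\eqref{eq:room}. The range of $x+T_j+y$ is read from the vertices of this polytope in $\R^3$. The union of the $N$ ranges is $\mI_L$.
\item If $\mI_L$ is empty, report that there is no feasible duration of at least $2L$. Otherwise project $T^t$ onto $\mI_L$. Choose an index $j$ whose range contains the projection, and a vertex $(x,T_j,y)$ of the corresponding slice of the polytope.
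\item Realize $x$ and $y$ by convex combinations of the solutions found in step~1. Splice the two plans and add the correction~\eqref{eq:correct}.
\end{enumerate}
By Lemma~\ref{lem:sandwich}, the output solves the replanning problem with margin $\eps_L$. No feasible initial guess is required.

For rational data, step~1 takes polynomial time~\cite{schrijver}. In steps~2 and~3, each constraint involves a sum of consecutive entries of $(x,T_j,y)$. Such interval matrices are totally unimodular~\cite{schrijver}. The vertices are therefore sums and differences of boundedly many known times, and their exponentials are rationals of polynomial size. Step~4 uses only rational operations on these exponentials.

\subsection{Requests on the current step}
A patient may specify $T_1$ instead of the total duration. By Lemma~\ref{lem:connected}, the values of $T_1$ on $\mS$ also form an interval. To compute it, fix $j$ with $\mS_j\ne\emptyset$ and set $y$ to its largest value. For $j=1$, condition~\eqref{eq:room} is a lower bound on $T_1$. For $j\ge2$, take $T_j=\tau_j^+$. Then~\eqref{eq:room} is an upper bound on $z_{j-1}$, and two more linear programs give the range of $z_1=e^{-T_1}$.

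\subsection{Size of the margin}
Take $\omega=3.3\,\mathrm{s}^{-1}$, $r=0.25$\,m, $\bar d=0.3$\,m, and contact changes at least $0.6$\,s apart. Then $R<0.6$\,m. Formula~\eqref{eq:eps} gives a margin below $9$\,mm for a minimal horizon of $3$\,s, and below $1.7$\,mm for $4$\,s. The bound is not informative over a fraction of one step, which is the setting of~\cite{brunet}.

\section{Conclusion}
For the multi-step LIP with a prescribed terminal state, the feasible durations above $T$ form one interval up to a CoP margin of order $e^{-\omega T/2}$. For polygonal data, replanning to that accuracy reduces to linear programming. The exponent cannot be improved for the interval property, nor for polynomial-time solvability unless $\mathrm{P}=\mathrm{NP}$.

The model has no kinematic constraint on the CoM and no coupling between step length and step duration. Adjustable footsteps are constrained only relative to the previous foot. We do not know whether a similar guarantee holds without these restrictions. The method has not been tested on a full-body simulator or on hardware.

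\end{document}
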